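\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bi}{\boldsymbol{\iota}}

\title{Counterfactual Durations under Time-Varying Policies:\\ The Price of Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate the distribution of a randomly censored duration under a covariate schedule that nobody in the sample follows, such as a gradually declining benefit. The data contain exogenous $d$-dimensional covariate paths, recorded over the whole window, that move by jumps with an unknown intensity bounded above and away from zero. The hazard depends on a latent state of unrestricted dimensionality, which may itself respond to the covariates. All exit, censoring and latent transition rates are bounded in the Sobolev norm of order $s+d/2$ in the current covariate, where $s>0$. For every nonconstant, continuously differentiable schedule in the interior of the covariate range, the minimax risk is
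\[
n^{-\gamma}\exp\big\{\Theta\big((\log n)^{1/(3-2\gamma)}\big)\big\},\qquad \gamma=\frac{s}{2s+d+2}.
\]
A Kaplan-Meier type estimator with kernel ridge weights attains it. Without heterogeneity the exponent is $s/(2s+d)$. Heterogeneity therefore costs exactly two dimensions, and two permanent types cost as much in the exponent as an arbitrary latent state. Polynomial rates extend to H\"older schedules and to schedules of bounded variation.

\bigskip\noindent
\textit{Keywords}: Counterfactual policy effect, Time-varying covariates, Unobserved heterogeneity, Random censoring, Minimax rate

\medskip\noindent
\textit{JEL Classification}: C14, C24, C41
\end{abstract}

\section{Introduction}
Many policies are schedules. The theory of optimal unemployment insurance, for example, recommends benefits that fall over the spell (Shavell and Weiss, 1979; Hopenhayn and Nicolini, 1997), whereas recorded benefits are usually constant between occasional revisions. To evaluate a taper, one must predict durations along a covariate path that nobody has experienced. The counterfactual methods of Rothe (2010) and Chernozhukov, Fern\'andez-Val and Melly (2013) concern covariates that are fixed in time. Su (2019) carries this analysis over to censored durations with heterogeneity of unrestricted dimensionality, obtains the rate $\sqrt n$, and leaves time-varying covariates open.

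Time variation brings two difficulties. First, the laws of the observed and counterfactual paths may be mutually singular, so no density ratio is available for reweighting. Second, with unobserved heterogeneity the entire past path determines who is still at risk. Hazards estimated on different paths thus cannot be pieced together, and the regressor is infinite dimensional.

This paper determines how accurately the counterfactual distribution can nevertheless be estimated. A spell of length $T$ ends at the rate
\begin{equation}\label{model}
\lambda(t,X_t,\varepsilon_t),\qquad 0\le t\le 1,
\end{equation}
where $X_t\in[0,1]^d$ is an exogenous covariate and $\varepsilon_t$ is a latent state. The state may be permanent, or it may change at bounded rates that depend on $X_t$. The rates have Sobolev smoothness $s+d/2$ in the covariate and need no smoothness in time or in the state. A censoring time $C$ is generated by a second, conditionally independent mechanism of the same kind. We observe the path $X$ on $[0,1]$ together with
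\[
Y=\min\{T,C\}\quad\text{and}\quad\delta=\ind{T\le C}.
\]
A policy replaces $X$ by $X^*$ and leads to a duration $T^*$, whose distribution function $F_{T^*}$ is our target.

Suppose that the observed paths are step functions whose initial density and jump intensity are bounded above and away from zero. Let $X^*$ be a fixed, smooth, nonconstant schedule in the interior of the cube, and put $\gamma=s/(2s+d+2)$. Our main results are the following minimax rates.
\begin{center}
\begin{tabular}{ll}
\toprule
Model for the exit hazard & Minimax risk\\
\midrule
No heterogeneity & $n^{-s/(2s+d)}$\\
Two permanent types & $n^{-\gamma+o(1)}$\\
Evolving latent state of any dimension & $n^{-\gamma}\exp\{\Theta((\log n)^{1/(3-2\gamma)})\}$\\
Arbitrary Lipschitz function of the past path & at least of order $\log\log n/\log n$\\
\bottomrule
\end{tabular}
\end{center}
The last line shows that continuity in the path, which underlies local averaging, gives at best a logarithmic rate. The third shows that the structure in \eqref{model} restores a polynomial rate, even though the latent process need not be identified. The first three lines give the price of heterogeneity: $d$ becomes $d+2$, and the dimension of the latent state does not affect the exponent.

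The upper bound rests on a representation of a continuous schedule as a \emph{signed} mixture of step paths. The mixture has approximately the finite-dimensional marginals of the schedule, although each of its paths has few jumps and need not be close to the schedule. The mixture is used only in the proof. The estimator solves an $n\times n$ linear system and does not estimate the law of the covariate process.

The econometric literature has long used time-varying covariates to deal with heterogeneity. Heckman and Taber (1994) and Brinch (2007) give identification results for multiplicative heterogeneity, Hausman and Woutersen (2014) obtain $\sqrt n$ estimators in a mixed proportional hazard model with a parametric index, and Botosaru (2013) lets heterogeneity accumulate as a L\'evy process. We impose none of these functional forms and seek only the policy effect. McKeague and Utikal (1990) treat nonparametric hazards without heterogeneity. In causal inference, Westling et al.\ (2024) study baseline treatments, and Rytgaard, Gerds and van der Laan (2022) study continuous-time interventions whose law is dominated by that of the data. The closest minimax result that we know is that of Hu and Wager (2023), who find that a hidden state worsens the polynomial rate of off-policy evaluation. They assume discrete time, finitely many actions, mixing, and overlap in each period.

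Several of our tools are borrowed. Weights that balance worst-case bias against variance come from minimax linear estimation (Donoho, 1994), and Mou et al.\ (2023) analyze kernel ridge estimators of linear functionals without overlap. Our path kernel is a variant of the Fock space kernels of de Figueiredo and Dwyer (1980); see also Kir\'aly and Oberhauser (2019). We truncate tensor expansions as in Smolyak (1963) and Lin (2000). Signed expansions over jump times also occur in the parametrix method (Bally and Kohatsu-Higa, 2015). Our contributions are the representation of a schedule by step paths, the rates that follow from it, and the lower bounds.

We use the following notation. Let $J=[0,1]^d$; a path is a c\`adl\`ag map from $[0,1]$ to $J$. Fix $s>0$ and let $r=s+d/2$. The space $\HH$ consists of restrictions to $J$ of functions in the Sobolev space $H^r(\mathbb R^d)$, with the quotient norm, and $\HH'$ is its dual. Its reproducing kernel is
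\[
\kappa(y,y')=(2\pi)^{-d}\int e^{i\xi\cdot(y-y')}\langle\xi\rangle^{-2r}\dd\xi,\qquad \langle\xi\rangle=(1+|\xi|^2)^{1/2}.
\]
We write $\kappa_y=\kappa(y,\cdot)$, $[y]$ for the unit mass at $y$, and $\Delta_k=\{0<v_1<\dots<v_k<1\}$, where $\Delta_0$ is a point of mass one. Tensor products are Hilbert tensor products. The letters $M$ and $c$ denote positive constants that may change from line to line. They depend on the fixed parameters in the assumptions, but not on $n$, on summation indices, or on the latent space.

Section~\ref{sec:model} presents the model and the estimator, Section~\ref{sec:theory} the rates, and Section~\ref{sec:conc} the remaining questions. All proofs are in the Appendix.

\section{Model and estimation}\label{sec:model}
\subsection{Setup and objects of interest}
A \emph{mechanism} consists of a standard Borel state space, an initial law $\nu$, a Markov kernel $\Pi(t,z,\mathrm dz')$, and nonnegative measurable functions $q(t,y,z,z')$ and $\lambda(t,y,z)$. When the covariate follows a path $x$, the latent state starts from $\nu$ and jumps from $z$ into $\mathrm dz'$ at the rate $q(t,x_t,z,z')\Pi(t,z,\mathrm dz')$. The spell ends at the rate $\lambda(t,x_t,\varepsilon_t)$. For a fixed $B>0$, let $\mathcal M$ be the class of all mechanisms such that
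\begin{equation}\label{smooth}
\|\lambda(t,\cdot,z)\|_{\HH}\le B\quad\text{and}\quad\|q(t,\cdot,z,z')\|_{\HH}\le B\qquad\text{for all }t,z,z'.
\end{equation}
These rates are bounded by $\bar B=B\kappa(0,0)^{1/2}$. We write $F_{T|X}(t|x)$ for the probability that the spell has ended by time $t$ under the path $x$.

When $q=0$, this is a nonseparable mixed hazard model. Since $z$ may be a whole function of time, that case already allows serially dependent unobserved shocks. When $q\ne0$, past covariates have lasting effects on the individual; skills may be lost, for example, at a rate that depends on the benefit. The model does exclude unbounded hazards, and it excludes responses to future covariate values that are not summarized in the current ones.

Let $X^\circ$ be a benchmark policy, such as a flat benefit, with duration $T^\circ$. Following Su (2019), we consider the distribution and cumulative hazard policy effects
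\[
\triangle_F(t)=F_{T^*}(t)-F_{T^\circ}(t),\qquad
\triangle_\Lambda(t)=\log\{1-F_{T^\circ}(t)\}-\log\{1-F_{T^*}(t)\}.
\]
If two schedules agree up to some date, they have the same population of survivors at that date. The subsequent effect is then an effect on a common group of long-term unemployed, which a comparison of two time-invariant policies does not deliver.

\subsection{Nonparametric identification and estimation}
For $u\in\Delta_j$ and $y=(y_0,\dots,y_j)\in J^{j+1}$, consider the step path that starts at $y_0$ and jumps to $y_p$ at time $u_p$. Let $\mu_j$ be the measure on such paths induced by $\mathrm du\dd y$, and let $\mu=\sum_{j\ge0}\mu_j$. Up to a null set, we identify a step path with $(j,u,y)$.

\medskip\noindent\textbf{Assumption D} (Data). The vectors $(Y_i,\delta_i,X_i,X_i^*)$, $i=1,\dots,n$, are independent and identically distributed. Both paths are observed on all of $[0,1]$. The pair $(Y_i,\delta_i)$ is observed if $Y_i\le1$; otherwise we learn only that $Y_i>1$.

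\medskip\noindent\textbf{Assumption I} (Identification).
\begin{itemize}
\item[I1] Given $(X,X^*)$, the times $T$ and $C$ are independent, and each is generated by a mechanism in $\mathcal M$ under the path $X$.
\item[I2] Given $X^*$, the time $T^*$ has distribution function $F_{T|X}(\cdot|X^*)$.
\end{itemize}
\noindent\textbf{Assumption SP} (Support).
\begin{itemize}
\item[SP1] For some $a>0$, the law of $X$ satisfies $P_X\ge\sum_{j\ge0}a^{j+1}\mu_j$.
\item[SP2] For some $h_0\in(0,1/2)$, the path $X^*$ takes values in $J^*=[h_0,1-h_0]^d$.
\item[SP3] For some $A<\infty$, we have $P_X\le\sum_{j\ge0}A^{j+1}\mu_j$.
\end{itemize}

Assumption D suits external covariates, such as statutory benefit levels, that remain on record after the spell ends. The policy path may be fixed, random, or a function of $X$. Assumption I1 combines exogeneity with conditionally independent censoring, and I2 says that the policy leaves the mechanism unchanged.

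For Assumption SP, suppose that $X_0$ has a density with values in $[a_0,a_1]\subset(0,\infty)$, and that $X$ moves only by jumps whose intensity with respect to $\mathrm dt\dd y$ lies in the same interval. Then SP1 and SP3 hold with $a=a_0e^{-a_1}$ and $A=a_1$. The intensity may depend on the past of $X$ in any measurable way. Our upper bounds do not require SP3.

Let $F_{Y|X}(t|x)$ and $F^\delta_{Y|X}(t|x)$ be the probabilities of $\{Y\le t\}$ and $\{Y\le t,\delta=1\}$ when both mechanisms are run under $x$. Conditional independence gives
\begin{equation}\label{PL}
F_{T|X}(t|x)=1-\exp\Big\{-\int_0^t\frac{F^\delta_{Y|X}(\mathrm du|x)}{1-F_{Y|X}(u-|x)}\Big\}.
\end{equation}

\begin{Pro}\label{pro:id}
Under Assumptions D, I and SP1, $F_{T|X}(t|x)$ is identified for every path $x$ and every $t\le1$. Hence so is $F_{T^*}(t)=\E F_{T|X}(t|X^*)$.
\end{Pro}

We keep the form of the estimators of Beran (1981) and Su (2019) and change their weights. Fix $\zeta\ge128B^2$ and define a kernel on paths by
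\[
\mathcal K(x,x')=\sum_{k\ge0}\frac{1}{(k!)^2}\Big(\zeta\int_0^1\kappa(x_t,x'_t)\dd t\Big)^k .
\]
With $\mathbf K=(\mathcal K(X_i,X_{i'}))_{i,i'\le n}$ and $\mathbf k(x)=(\mathcal K(X_i,x))_{i\le n}$, put
\[
b(x)=(\mathbf K+I_n)^{-1}\mathbf k(x),\qquad \rho_n(x)^2=\mathcal K(x,x)-\mathbf k(x)^\top b(x).
\]
Because the weights can be negative, we take running maxima:
\begin{equation}\label{sums}
\hat F_{Y|X}(t|x)=\max_{u\le t}\sum_{i}b_i(x)\ind{Y_i\le u},\qquad
\hat F^\delta_{Y|X}(t|x)=\max_{u\le t}\sum_{i}b_i(x)\ind{Y_i\le u,\delta_i=1}.
\end{equation}
If $\hat F_{Y|X}(1|x)<1$, we obtain $\hat F_{T|X}(\cdot|x)$ by inserting \eqref{sums} into \eqref{PL}; otherwise we set it to zero. The counterfactual estimator is
\[
\hat F_{T^*}(t)=\frac1n\sum_{i=1}^n\hat F_{T|X}(t|X_i^*).
\]
Besides the data, it uses only $s$ and an upper bound on $B$.

\section{Asymptotic theory}\label{sec:theory}
\subsection{Representations}
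In the Hilbert space $\bigoplus_{k\ge0}L^2(\Delta_k;\HH^{\otimes k})$, let $\Xi(x)$ be the element whose $k$th component is
\[
v\mapsto(\zeta^k/k!)^{1/2}\,\kappa_{x_{v_1}}\otimes\dots\otimes\kappa_{x_{v_k}}.
\]
Then $\langle\Xi(x),\Xi(x')\rangle=\mathcal K(x,x')$, and $b(x)$ attains the minimum in
\begin{equation}\label{rho}
\rho_n(x)^2=\min_{b\in\mathbb R^n}\Big\{\Big\|\Xi(x)-\sum_ib_i\Xi(X_i)\Big\|^2+|b|^2\Big\}.
\end{equation}
Lemma~\ref{lem:series} shows that $F_{Y|X}(t|x)$ and $F_{Y|X}^\delta(t|x)$ are linear in $\Xi(x)$, with a norm bound that is free of the latent space. The computable number $\rho_n(x)$ therefore controls the error for any covariate process.

\begin{Pro}\label{pro:finite}
Let Assumptions D and I hold, let $\mathscr X_n=(X_i,X_i^*)_{i\le n}$, and let $x$ be a path that may depend on $\mathscr X_n$. Put $Z=\sup_{t\le1}|\hat F_{T|X}(t|x)-F_{T|X}(t|x)|$. For all $n$ and $z>0$,
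\[
\E[Z|\mathscr X_n]\le40e^{4\bar B}\rho_n(x),\qquad
\PP\big\{Z>4e^{4\bar B}(10+z)\rho_n(x)\,\big|\,\mathscr X_n\big\}\le e^{-2z^2}.
\]
\end{Pro}

The second inequality gives a conservative finite-sample confidence band. The main task is to show that $\rho_n(x)$ is polynomially small when no observed path is polynomially close to $x$.

To see why this is possible, consider a formal jump process that starts at $x_0$ and, at time $u$, jumps according to the signed intensity $\partial_u[x_u]$. This intensity has total mass zero. A jump therefore contributes nothing if another jump overwrites it before the process is next inspected. It follows that the transition kernel between inspection times $v<v'$ is
\begin{equation}\label{chain}
y\mapsto[y]+[x_{v'}]-[x_v].
\end{equation}
This kernel sends $x_v$ to $x_{v'}$, so the signed process has exactly the marginals of $x$. Smoothing the point masses, with a common budget of resolution for all jumps, produces a square-integrable density.

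Write
\[
\gamma=\frac{s}{2s+d+2},\qquad \mathcal R_n(M)=n^{-\gamma}\exp\big\{M(\log n)^{1/(3-2\gamma)}\big\},\qquad
\|w\|_a^2=\sum_{j\ge0}a^{-j-1}\int w^2\dd\mu_j .
\]

\begin{Pro}\label{pro:rep}
Let $x$ be an absolutely continuous path in $J^*$ with $\int_0^1|\dot x_t|^2\dd t\le V^2$. For every $n\ge2$ there is a function $w$ on step paths such that
\[
\Big\|\Xi(x)-\int\Xi\,w\dd\mu\Big\|^2+\frac{\|w\|_a^2}{n}\le\mathcal R_n(M)^2 .
\]
Consequently $\E\rho_n(x)^2\le\mathcal R_n(M)^2$ under Assumptions D and SP1. The constant $M$ depends only on $(d,s,\zeta,a,h_0,V)$.
\end{Pro}

\subsection{Asymptotic properties}
\begin{Thm}\label{thm:upper}
Let Assumptions D, I, SP1 and SP2 hold. Suppose that, almost surely, $X^*$ is absolutely continuous and $\int_0^1|\dot X^*_t|^2\dd t\le V^2$. Then for $n\ge3$,
\[
\E\sup_{t\le1}|\hat F_{T^*}(t)-F_{T^*}(t)|\le\mathcal R_n(M),
\]
where $M$ depends only on $(d,s,B,\zeta,a,h_0,V)$.
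\end{Thm}

The lower bound holds separately for each schedule that moves.

\medskip\noindent\textbf{Assumption P} (Policy). $X^*$ equals a fixed Lipschitz path $x^*$ in $J^*$. There are an interval $[t_0,t_1]\subset(0,1)$ of positive length, a unit vector $\mathbf e$, and $c_0>0$ such that $\mathbf e\cdot\dot x^*_t\ge c_0$ almost everywhere on that interval.

\medskip
Every nonconstant, continuously differentiable path in $J^*$ qualifies. For a class $\mathcal C$ of models for $T$, define
\[
\mathfrak R_n(\mathcal C;x^*)=\inf_{\hat\theta}\sup_{\mathcal C}\E|\hat\theta-F_{T|X}(1|x^*)|.
\]
Here $P_X$ and a censoring mechanism in $\mathcal M$ are held fixed and may be known; the absence of censoring is a special case. Let $\mathcal M_1\subset\mathcal M$ consist of the mechanisms with one state, and let $\mathcal M_2\subset\mathcal M$ consist of those with two equally likely states and $q=0$.

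\begin{Thm}\label{thm:lower}
Under Assumptions D, I, SP3 and P, there is $c>0$ such that for all large $n$,
\[
\text{(i)}\quad\mathfrak R_n(\mathcal M_2;x^*)\ge cn^{-\gamma},\qquad\qquad
\text{(ii)}\quad\mathfrak R_n(\mathcal M;x^*)\ge\mathcal R_n(c).
\]
\end{Thm}

The source of the two extra dimensions can be seen in part (i). If two types react to the covariate in opposite directions, their reactions cancel to first order in the current exit rate. They show up later through the composition of the survivors, which records only the time integral of the reaction along the observed path. Recovering the integral along a different path requires one differentiation. At bandwidth $h$, this multiplies the variance $1/(nh^d)$ by $h^{-2}$.

The next result supplies the first and last lines of the table in the Introduction.

\begin{Pro}\label{pro:bench}
Let Assumptions D, I, SP and P hold.
\begin{itemize}
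\item[(i)] $\mathfrak R_n(\mathcal M_1;x^*)\asymp n^{-s/(2s+d)}$.
\item[(ii)] Replace the model for $T$ by the class $\mathcal C$ of hazards $\lambda(t,x)\in[0,2]$ with $|\lambda(t,x)-\lambda(t,x')|\le\sup_{u\le t}|x_u-x'_u|$. Then $\mathfrak R_n(\mathcal C;x^*)\ge c\log\log n/\log n$ for large $n$.
\end{itemize}
\end{Pro}

We turn to schedules that are rough or discontinuous. For $0<\alpha\le1$, put
\[
V_\alpha(x)=\sup_{0<h\le1}h^{-\alpha}\Big(\int_0^1|x_t-x_{(t-h)\vee0}|^4\dd t\Big)^{1/4},\qquad
\gamma_\alpha=\min\Big\{\frac\alpha2,\ \frac{s}{2s+d+2/\alpha}\Big\}.
\]

\begin{Thm}\label{thm:rough}
Let Assumptions D and I hold.
\begin{itemize}
\item[(i)] Under SP1 and SP2, for each $\beta\in(0,\gamma_\alpha)$ there is $M$ such that for $n\ge2$,
\[
\E\sup_{t\le1}|\hat F_{T^*}(t)-F_{T^*}(t)|\le n^{-\beta}\,\E\exp\big\{M(1+V_\alpha(X^*))^{2/(1-2\beta)}\big\}.
\]
\item[(ii)] Under SP3, for each large $n$ there is a path $x^*$ in $J^*$ with $V_\alpha(x^*)\le1$ and $\mathfrak R_n(\mathcal M_2;x^*)\ge cn^{-\gamma_\alpha}$.
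\end{itemize}
\end{Thm}

Thus $\gamma_\alpha$ is the exact worst-case exponent over such schedules, and $\gamma_1=\gamma$. An $\alpha$-H\"older path has finite $V_\alpha$. A path of total variation $\mathrm{TV}$ has $V_{1/4}^4\le d^{3/2}\mathrm{TV}$, so benefit cliffs are estimable at a polynomial rate. The same is true of policies $X_t^*=\pi(t,X_t)$ with $\pi$ Lipschitz into $J^*$, since under SP3 the number of jumps of $X$ has all exponential moments. We do not claim that $\gamma_{1/4}$ is optimal for these two examples.

\begin{Cor}\label{cor}
Suppose that $X^*$ and $X^\circ$ both satisfy the assumptions of Theorem~\ref{thm:upper}, and cap $\hat F_{T^*}$ and $\hat F_{T^\circ}$ at $1-e^{-\bar B}$. Then the plug-in estimators of $\triangle_F$ and $\triangle_\Lambda$ have expected uniform error at most $\mathcal R_n(M)$. Under the assumptions of Theorem~\ref{thm:lower}, with $X^\circ$ a fixed constant path, both lower bounds of that theorem hold for $\triangle_F(1)$ and $\triangle_\Lambda(1)$.
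\end{Cor}

\section{Conclusion}\label{sec:conc}
When rates are bounded and smooth in the covariate, exogenous jumps suffice to predict durations under a continuous schedule at a polynomial rate. Unobserved heterogeneity adds two to the dimension in the exponent. Allowing it to be infinite dimensional and responsive to the policy costs at most a subpolynomial factor more.

Three questions remain. Our rates do not cover diffusing covariates, although Proposition~\ref{pro:finite} does. The estimator needs covariate paths after exit, which may be unavailable for individually assigned treatments. Finally, the constants in the confidence band are conservative, and we have not studied finite-sample performance numerically.

\appendix
\numberwithin{equation}{section}
\section{Technical Proofs}
We use two standard facts. First, for $z,p>0$,
\begin{equation}\label{entire}
\sum_{j\ge0}z^j(j!)^{-p}\le2\exp\{p(2z)^{1/p}\},
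\end{equation}
because $(2z)^{j/p}/j!\le\exp\{(2z)^{1/p}\}$. Second, suppose that two laws of one observation have squared Hellinger distance $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2\le1/(4n)$. Then every estimator has, under one of them, mean absolute error at least one quarter of the difference between the two parameter values. This is Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). With the censoring mechanism fixed, the data are a randomization of $(X,T)$. It therefore suffices to bound the distance between the laws of $(X,T)$, with all values $T>1$ merged into one point.

\subsection{Proof of Proposition~\ref{pro:id}}
Since $\kappa$ is bounded and uniformly continuous, $\Xi$ is continuous in the $L^1$ distance between paths. By Lemma~\ref{lem:series}, so are $F_{Y|X}(t|\cdot)$ and $F^\delta_{Y|X}(t|\cdot)$. Step paths are dense, so SP1 gives positive probability to every $L^1$ ball. These two functions are identified $P_X$-almost everywhere, and hence everywhere. Now apply \eqref{PL} and I2.\qed

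\subsection{Proof of Proposition~\ref{pro:finite}}
Condition on $\mathscr X_n$ and suppress $x$. Let $\mathcal E$ be the larger of the uniform errors of the two weighted sums in \eqref{sums}, before maxima are taken. By Lemma~\ref{lem:series} and \eqref{rho}, each sum has bias at most $\sqrt2\rho_n$, and $|b|\le\rho_n$. After symmetrization, the supremum over $t$ of a centered sum is a maximum of partial sums of independent terms. Doob's inequality then bounds the expected supremum of each centered sum by $4|b|$. Hence $\E\mathcal E\le10\rho_n$. Changing $(Y_i,\delta_i)$ moves $\mathcal E$ by at most $|b_i|$, so the bounded differences inequality gives $\PP\{\mathcal E>(10+z)\rho_n\}\le e^{-2z^2}$.

It remains to show that $Z\le4\mathcal E/p_0^2$, where $p_0=e^{-2\bar B}\le1-F_{Y|X}(1)$. This is trivial if $\mathcal E>p_0/2$, so suppose otherwise. The targets are continuous and nondecreasing, so the running maxima are also within $\mathcal E$ of them. In particular, $1-\hat F_{Y|X}\ge p_0/2$ and $\hat F^\delta_{Y|X}\le1$. The error of the integral in \eqref{PL} is at most
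\[
\int_0^t\Big|\frac1{1-\hat F_{Y|X}(u-)}-\frac1{1-F_{Y|X}(u)}\Big|\hat F^\delta_{Y|X}(\mathrm du)
+\Big|\int_0^t\frac{(\hat F^\delta_{Y|X}-F^\delta_{Y|X})(\mathrm du)}{1-F_{Y|X}(u)}\Big|
\le\frac{2\mathcal E}{p_0^2}+\frac{2\mathcal E}{p_0},
\]
where the second term is integrated by parts. Since $1-e^{-z}$ is 1-Lipschitz on $[0,\infty)$, the claim follows.\qed

\subsection{Proof of Proposition~\ref{pro:rep}}
\emph{Construction.} Choose a smooth kernel $K$ supported in the ball of radius $h_0$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put $K_l=2^{ld}K(2^l\cdot)$, $\psi_0=K_0$, and $\psi_l=K_l-K_{l-1}$ for $l\ge1$. For $l\ge1$ we have $\psi_l=2^{ld}\psi(2^l\cdot)$, where the moments of $\psi$ of orders $0,\dots,\lceil r\rceil$ vanish. Let
\[
\phi_l(u)=\psi_l(\cdot-x_u),\qquad\text{so that}\qquad\dot\phi_l(u)=-\dot x_u\cdot\nabla\psi_l(\cdot-x_u).
\]
These functions are supported in $J$, and $\dot\phi_l(u)$ has integral zero. Apply Lemma~\ref{lem:bessel} with $\sigma=-r$ and $\sigma=0$, treating $l=0$ separately. For every $z\in\ell^2$ we obtain
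\begin{gather}
\Big\|\sum_lz_l2^{ls}\phi_l(u)\Big\|_{\HH'}\le M|z|,\label{B1}\\
\Big\|\sum_lz_l2^{-l(1+d/2)}\dot\phi_l(u)\Big\|_{L^2}\le M|\dot x_u||z|,\qquad
\Big\|\sum_lz_l2^{-l(1+d/2)}\phi_l(0)\Big\|_{L^2}\le M|z|.\label{B2}
\end{gather}
By \eqref{B1}, $\sum_l\phi_l(u)$ converges absolutely in $\HH'$. Its sum is $[x_u]$, because the elements of $\HH$ are continuous.

For $\bl=(l_0,\dots,l_j)$ write $|\bl|=\sum_pl_p$. Define the real number $L_j$ by $2^{(2s+d+2)L_j}=n/j!$. On paths with $j$ jumps, set
\[
w(u,y)=\sum_{|\bl|\le L_j}\phi_{l_0}(0,y_0)\prod_{p=1}^j\dot\phi_{l_p}(u_p,y_p).
\]
Let $0<\eta\le\min\{1,2s\}$. We have $\sum_{\bl}2^{-\eta|\bl|}\le(M/\eta)^{j+1}$ and $2^{\eta L_j}\le n^\eta$. Hence, whatever the sign of $L_j$,
\begin{equation}\label{count}
R_j:=\sum_{|\bl|>L_j}2^{-2s|\bl|}\le n^\eta\Big(\frac M\eta\Big)^{j+1}\Big(\frac n{j!}\Big)^{-2\gamma},\qquad
\sum_{|\bl|\le L_j}2^{(d+2)|\bl|}\le n^\eta\Big(\frac M\eta\Big)^{j+1}\Big(\frac n{j!}\Big)^{1-2\gamma}.
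\end{equation}

\emph{Size of $w$.} The norm of a tensor product of operators is the product of their norms. Thus \eqref{B2} gives
\[
\int w(u,y)^2\dd y\le M^{j+1}\prod_{p=1}^j|\dot x_{u_p}|^2\sum_{|\bl|\le L_j}2^{(d+2)|\bl|}.
\]
The product integrates over $\Delta_j$ to at most $V^{2j}/j!$. By \eqref{count},
\begin{equation}\label{total}
n^{-1}\|w\|_a^2\le n^{-2\gamma+\eta}\sum_{j\ge0}(M/\eta)^{j+1}(j!)^{-(2-2\gamma)}.
\end{equation}

\emph{Approximation error.} Fix $v\in\Delta_k$, put $v_0=0$, and let $f\in\HH^{\otimes k}$ have norm one. In the notation of Lemma~\ref{lem:marg}, parts (i) and (ii) of that lemma give
\begin{multline*}
f(x_{v_1},\dots,x_{v_k})-\int f(x'_{v_1},\dots,x'_{v_k})w(x')\mu(\mathrm dx')\\
=\sum_{j=0}^k\sum_{|I|=j}\sum_{|\bl|>L_j}\Big\langle f_I,\ \phi_{l_0}(0)\otimes\bigotimes_{p=1}^j\big\{\phi_{l_p}(v_{i_p})-\phi_{l_p}(v_{i_p-1})\big\}\Big\rangle .
\end{multline*}
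By the tensor product of the bounds \eqref{B1}, the innermost sum is at most $M^{j+1}R_j^{1/2}\|f_I\|$ in absolute value. There are $2^k$ sets $I$, and $\|f_I\|\le M^{k+1}$ by part (iii). The square of the left side is therefore at most $M^{k+1}\sum_{j\le k}R_j$. Take the supremum over $f$, and use the volume $1/k!$ of $\Delta_k$:
\[
\Big\|\Xi(x)-\int\Xi\,w\dd\mu\Big\|^2\le\sum_{k\ge0}\frac{M^{k+1}}{(k!)^2}\sum_{j\le k}R_j\le\sum_{j\ge0}\frac{M^{j+1}}{(j!)^2}R_j .
\]
By \eqref{count}, this is also bounded by the right side of \eqref{total}.

By \eqref{entire}, that right side is at most $n^{-2\gamma}\exp\{\eta\log n+M\eta^{-1/(2-2\gamma)}\}$. The choice $\eta=c(\log n)^{-(2-2\gamma)/(3-2\gamma)}$ proves the first assertion. Lemma~\ref{lem:oracle} gives the second.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Given the paths $X_i^*$, the function $n^{-1}\sum_iF_{T|X}(\cdot|X_i^*)$ is the conditional mean of an empirical distribution function of $n$ independent draws from $F_{T^*}$. By Jensen's inequality and the Dvoretzky-Kiefer-Wolfowitz inequality, its expected uniform distance from $F_{T^*}$ is at most $Mn^{-1/2}$. Proposition~\ref{pro:finite} now yields
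\begin{equation}\label{avg}
\E\sup_t|\hat F_{T^*}(t)-F_{T^*}(t)|\le M\,\E\rho_n(X_n^*)+Mn^{-1/2}\le M\,\E\rho_{n-1}(X_n^*)+Mn^{-1/2},
\end{equation}
where the last step imposes $b_n=0$ in \eqref{rho}. Since $X_n^*$ is independent of $X_1,\dots,X_{n-1}$, Proposition~\ref{pro:rep} applies conditionally on $X_n^*$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $\lambda_0>0$ with $2\lambda_0\|1\|_\HH\le B$. Let $\Psi$ be a smooth odd function supported in the unit ball, with $\Psi(y)=-\mathbf e\cdot y$ for $|y|\le1/2$. Set $\dot x^*_t=0$ where the derivative does not exist. Below, $\epsilon>0$ is a small constant.

\medskip\noindent(\emph{i}) Let $\chi\ge0$ be a nonzero smooth function supported in $(t_0,t_1)$, and take
\[
G(t,y)=\epsilon h^{s+1}\chi(t)\Psi\big((y-x_t^*)/h\big),\qquad h=n^{-1/(2s+d+2)}.
\]
For a smooth compactly supported $\varphi$ and $h\le1$, scaling gives $\|h^s\varphi(\cdot/h)\|_{H^r}\le M$. Hence $\|\partial_tG(t,\cdot)\|_\HH\le M\epsilon$. Moreover $\|G\|_{L^2}\le M\epsilon h^{s+1+d/2}=M\epsilon n^{-1/2}$, and
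\[
\int_0^1(\partial_tG)(t,x_t^*)\dd t=\epsilon h^s\int\chi(t)\,\mathbf e\cdot\dot x_t^*\dd t\ge cn^{-\gamma}.
\]
Lemma~\ref{lem:two} gives the result.

\medskip\noindent(\emph{ii}) We construct two mechanisms that differ only by an interaction of order $j$ between disjoint periods.

\emph{Step 1: perturbations.} Let $j\ge1$, let $m$ be odd, and put $L=j(3m+1)/2$. We will choose them so that $2^m/j\to\infty$. Define
\[
\mathcal L=\{\bl\in\{m+1,\dots,2m\}^j:|\bl|=L\}.
\]
A sum of independent uniform variables on an integer interval has a symmetric unimodal law. Here the sum takes at most $jm$ values and has center $L$, so $m^j/(jm)\le\#\mathcal L\le m^j$.

Split $[t_0,t_1]$ into equal consecutive intervals $I_1,\dots,I_j$. Let $\chi_p$ be smooth and supported in the middle half of $I_p$, with $0\le\chi_p\le1$, $\int\chi_p\ge c/j$ and $|\chi_p'|\le Mj$. For $m<l\le2m$, put
\[
G_{p,l}(t,y)=\epsilon m^{-1/2}2^{-l(s+1)}\chi_p(t)\Psi\big(2^l(y-x_t^*)\big),\qquad
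U_{p,l}(x)=\int_0^1(\partial_tG_{p,l})(t,x_t)\dd t .
\]
For angles $\theta_0,\dots,\theta_j$, let $g_p=\sum_{l=m+1}^{2m}\cos(l\theta_0+\theta_p)\,\partial_tG_{p,l}$. Lemma~\ref{lem:bessel}, applied with $\sigma=r$ to $\Psi$ and its partial derivatives, gives $\|g_p(t,\cdot)\|_\HH\le M\epsilon(1+j2^{-m})$.

\emph{Step 2: the mechanisms.} The latent state is $(\theta_0,\dots,\theta_j,\sigma_0,\dots,\sigma_j)$. The angles are independent and uniform on $[0,2\pi]$. Given the angles, $\sigma_0\in\{-1,1\}$ has mean $\cos(L\theta_0+\theta_1+\dots+\theta_j)$. These components never change.

Each $\sigma_p$ with $p\ge1$ starts at zero and changes at most once, during $I_p$. It moves to $z\in\{-1,1\}$ at the rate
\[
\tfrac12\big\{\lambda_0+z\,e^{\lambda_0(t-\inf I_p)}g_p(t,x_t)\big\}.
\]
The exit hazard is zero until $t_1$. Afterwards it is $\lambda_0(1+\varsigma/2)$ in the first mechanism and $\lambda_0(1-\varsigma/2)$ in the second, where $\varsigma=\sigma_0\sigma_1\cdots\sigma_j$. For small $\epsilon$, both mechanisms belong to $\mathcal M$.

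The total switching rate is $\lambda_0$. Given the angles, the final values of the $\sigma_p$ are therefore independent, and for $p\ge1$ their means are $\int g_p(t,x_t)\dd t$. Expanding the cosines in exponentials shows that
\[
\E\Big[\cos(L\theta_0+\theta_1+\dots+\theta_j)\prod_{p=1}^j\cos(l_p\theta_0+\theta_p)\Big]=2^{-j}\ind{|\bl|=L}.
\]
Hence the mean of $\varsigma$ under the path $x$ is
\[
D(x)=2^{-j}\sum_{\bl\in\mathcal L}\prod_{p=1}^jU_{p,l_p}(x).
\]
For $z\in\{-1,0,1\}$, let $Q_z$ be the law of a spell with hazard $\lambda_0(1+z/2)\ind{t>t_1}$. The two laws of $T$ given $x$ are mixtures of these three laws, and their difference is $D(x)(Q_1-Q_{-1})$. The $Q_z$ have bounded densities with respect to one another. Thus the squared Hellinger distance between the laws of $(X,T)$ is at most $M\,\E D(X)^2$, and the parameter values differ by $c|D(x^*)|$. Since $U_{p,l}(x^*)\ge cm^{-1/2}2^{-ls}/j$,
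\begin{equation}\label{gap}
D(x^*)\ge c^jm^{j/2}j^{-j}2^{-sL}/(jm).
\end{equation}

\emph{Step 3: the second moment.} Define
\[
\Gamma(u_1,y_1,\dots,u_j,y_j)=\sum_{\bl\in\mathcal L}\prod_{p=1}^jG_{p,l_p}(u_p,y_p).
\]
On a step path with $N$ jumps, \eqref{tele} gives
\[
2^jD=\sum_{1\le i_1<\dots<i_j\le N}\ \sum_{k_p\in\{i_p-1,i_p\}}\pm\,\Gamma(u_{i_1},y_{k_1},\dots,u_{i_j},y_{k_j}).
\]
This sum has at most $2^{N+j}$ terms. A term in which two of the $k_p$ coincide vanishes. Indeed, the values of $x^*$ on the supports of different $\chi_p$ are at least $c/j$ apart, while $G_{p,l}(t,y)=0$ unless $|y-x_t^*|\le2^{-m}$. In every other term the positions are distinct integration variables. The Cauchy-Schwarz inequality and integration over the $N-j$ unused jump times give
\[
\int D^2\dd\mu_N\le2^N\|\Gamma\|_{L^2}^2/(N-j)!\qquad(N\ge j).
\]
By SP3, $\E D(X)^2\le Ae^{2A}(2A)^j\|\Gamma\|_{L^2}^2$.

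Since $\int\Psi=0$, Lemma~\ref{lem:bessel} applies with $\sigma=0$ in each position variable. Together with $\int\chi_p^2\le1/j$, it yields
\[
\|\Gamma\|_{L^2}^2\le M^jj^{-j}m^{-j}(\#\mathcal L)\,2^{-(2s+d+2)L}.
\]
The squared Hellinger distance is therefore at most $M_1^jj^{-j}2^{-(2s+d+2)L}$ for a constant $M_1$.

\emph{Step 4: choice of $j$ and $m$.} Take $j=\lfloor\epsilon'(\log n)^{1/(3-2\gamma)}\rfloor$, and let $m$ be the least odd integer for which the last bound is at most $1/(4n)$. Since $j\log j=o(\log n)$, we have $jm\asymp\log n$ for large $n$, with constants free of $\epsilon'$. In particular $2^m/j\to\infty$. Replacing $m$ by $m-2$ lowers $L$ by $3j$, so minimality gives $2^{-sL}\ge c^j(j^j/n)^\gamma$. By \eqref{gap},
\[
D(x^*)\ge\frac{n^{-\gamma}}{M\log n}\Big(\frac{c\sqrt{\log n}}{j^{3/2-\gamma}}\Big)^j .
\]
For small $\epsilon'$ the term in parentheses is at least $e$. The two-point bound completes the proof.\qed

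\subsection{Proof of Proposition~\ref{pro:bench}}
(\emph{i}) Let $b(t)$ minimize
\[
\Big\|\kappa_{x_t^*}-\sum_ib_i\ind{Y_i\ge t}\kappa_{X_{i,t}}\Big\|_\HH^2+|b|^2,
\]
and call the minimum $\varrho(t)^2$. Include all covariate paths in the information at time zero. Then $b(t)$ is predictable, and $N_i(t)=\ind{Y_i\le t,\delta_i=1}$ has intensity $\ind{Y_i\ge t}\lambda(t,X_{i,t})$. The estimator $\sum_i\int_0^1b_i\dd N_i$ of $\int_0^1\lambda(t,x_t^*)\dd t$ has an error made of a drift bounded by $B\int\varrho$ and a martingale of variance at most $\bar B\int\E\varrho^2$.

By SP1, $\PP(Y\ge t,X_t\in\mathrm dy)\ge ae^{-2\bar B}\dd y$. Let $W$ be the density of $K_l(y-x_t^*)\dd y$ with respect to this measure. The trial weights $\ind{Y_i\ge t}W(X_{i,t})/n$ give, as in Lemma~\ref{lem:oracle},
\[
\E\varrho(t)^2\le M(2^{-2ls}+2^{ld}/n).
\]
Choose $2^l\asymp n^{1/(2s+d)}$ and apply $z\mapsto1-e^{-z_+}$ to obtain the upper bound.

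For the lower bound, compare the hazards $\lambda_0$ and $\lambda_0+g$, where $g(t,y)=\epsilon h^s\varphi((y-x_t^*)/h)$ and $\varphi\ge0$ is a smooth bump with $\varphi(0)=1$. The parameter values differ by at least $ch^s$. By SP3, $X_t$ has a bounded density. The Kullback-Leibler divergence, which dominates the squared Hellinger distance, is thus at most $M\int\E g(t,X_t)^2\dd t\le M\epsilon^2h^{2s+d}$. Take $h=n^{-1/(2s+d)}$.

\medskip\noindent(\emph{ii}) Compare the hazard $1$ with
\[
1+\ind{t>t_1}\Big(h-\sup_{u\le t_1}|x_u-x_u^*|\Big)_+ .
\]
The parameter values differ by at least $ch$. By Assumption P, a step path on which the hazards differ has at least $c/h-1$ jumps. By SP3, the probability of $k$ or more jumps is at most $Ae^AA^k/k!$. If $h$ is a small multiple of $\log\log n/\log n$, the two sample laws are therefore within $1/2$ in total variation, and the risk is at least $ch/4$.\qed

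\subsection{Proof of Theorem~\ref{thm:rough}}
(\emph{i}) By \eqref{avg}, it suffices to bound $\E\rho_n(x)$ for a fixed path $x$ in $J^*$. Write $V=1+V_\alpha(x)$, which we may assume finite, and set $x_t=x_0$ for $t<0$. In this proof $M$ does not depend on $V$. With $\phi_l(u)=\psi_l(\cdot-x_u)$ as before, define
\[
S_m\phi(u)=2^m\int_{u-2^{-m}}^u\phi(t)\dd t,\qquad\phi_{l,0}=S_0\phi_l,\qquad\phi_{l,m}=(S_m-S_{m-1})\phi_l\quad(m\ge1).
\]
The derivative of $S_m\phi_l$ is $2^m\{\phi_l(u)-\phi_l(u-2^{-m})\}$, which has integral zero over $J$. Also $\phi_{l,m}(0)=0$ for $m\ge1$.

By Lemma~\ref{lem:bessel} and the mean value inequality, $\phi_l(u)-\phi_l(u')$ has $\HH'$ norm at most $M2^{-ls}\min\{1,2^l|x_u-x_{u'}|\}$. Its $L^2$ norm obeys the same bound with $2^{ld/2}$ in place of $2^{-ls}$. For $\iota=(l,m)$, put
\[
e_\iota=2^{-ls}\min\{1,2^{l-\alpha m}\},\qquad e'_\iota=2^{ld/2+m}\min\{1,2^{l-\alpha m}\}.
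\]
The definition of $V_\alpha$ and Minkowski's inequality give
\[
\|\phi_\iota\|_{L^4([0,1];\HH')}+\|\phi_\iota(0)\|_{\HH'}\le MVe_\iota,\qquad
\|\dot\phi_\iota\|_{L^2([0,1]\times J)}+\|\phi_\iota(0)\|_{L^2}\le MVe'_\iota .
\]
Since $\sum_\iota e_\iota<\infty$, the series $\sum_\iota\phi_\iota(u)$ converges absolutely to $[x_u]$ for $u=0$ and for almost every $u$.

For $\bi=(\iota_0,\dots,\iota_j)$, let $w_{\bi}=\phi_{\iota_0}(0,y_0)\prod_p\dot\phi_{\iota_p}(u_p,y_p)$ on paths with $j$ jumps and zero elsewhere. Let $\Xi_{\bi}=\int\Xi\,w_{\bi}\dd\mu$. Then
\begin{equation}\label{roughb}
\|w_{\bi}\|_a\le(MV)^{j+1}\prod_{p=0}^je'_{\iota_p},\qquad
\|\Xi_{\bi}\|\le(MV)^{j+1}(j!)^{-1/2}\prod_{p=0}^je_{\iota_p}.
\end{equation}
The first bound follows by enlarging $\Delta_j$ to the unit cube. For the second, apply Lemma~\ref{lem:marg}(i) and (iii) to the $k$th component, which vanishes if $k<j$, and expand the product of differences. Each variable $v_i$ occurs in at most two factors of any term. After enlarging $\Delta_k$ to the cube, the Cauchy-Schwarz inequality bounds the squared norm of the component by $M^{k+1}V^{2j+2}\prod_pe_{\iota_p}^2/k!$. Summation over $k\ge j$ gives \eqref{roughb}.

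By \eqref{roughb} and Lemma~\ref{lem:marg}(ii), the series $\sum_{\bi}\Xi_{\bi}$, taken over all $j$, converges absolutely to $\Xi(x)$. Let $w$ be the sum of those $w_{\bi}$ for which $n^{-1/2}\|w_{\bi}\|_a\le\|\Xi_{\bi}\|$. Lemma~\ref{lem:oracle} and the triangle inequality give
\begin{align*}
\E\rho_n(x)&\le M\sum_{\bi}\min\{\|\Xi_{\bi}\|,n^{-1/2}\|w_{\bi}\|_a\}\\
&\le n^{-\beta}\sum_{j\ge0}(j!)^{-(1-2\beta)/2}\Big(MV\sum_\iota e_\iota^{1-2\beta}(e'_\iota)^{2\beta}\Big)^{j+1}.
\end{align*}
In the inner sum, summation over $m$ converges because $2\beta<\alpha$. It leaves at most
\[
M\sum_l2^{-l\{s-\beta(2s+d+2/\alpha)\}},
\]
which is finite because $\beta<\gamma_\alpha$. Now apply \eqref{entire}.

\medskip\noindent(\emph{ii}) Take $[t_0,t_1]=[1/4,1/2]$, any unit vector $\mathbf e$, and $\chi,\Psi$ as in the proof of Theorem~\ref{thm:lower}(i). Let $y^\circ$ be the center of $J$. For small $\omega>0$, put $h=c_1\omega^\alpha$ and
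\[
x_t^*=y^\circ+h\sin(t/\omega)\,\mathbf e .
\]
For a small constant $c_1$, this path lies in $J^*$ and has $V_\alpha(x^*)\le1$. For $h'\in[2h,1]$, let
\[
G(t,y)=\epsilon\,\omega\,(h')^s\chi(t)\cos(t/\omega)\Psi\big((y-y^\circ)/h'\big).
\]
Then $\|\partial_tG(t,\cdot)\|_\HH\le M\epsilon$ and $\|G\|_{L^2}\le M\epsilon\omega(h')^{s+d/2}$. Moreover,
\[
\int_0^1(\partial_tG)(t,x_t^*)\dd t=\epsilon(h')^{s-1}h\Big\{\int\chi(t)\sin^2(t/\omega)\dd t+O(\omega)\Big\}\ge c(h')^{s-1}h .
\]
Apply Lemma~\ref{lem:two}. The choice $h'=1$, $\omega=n^{-1/2}$ gives the bound $cn^{-\alpha/2}$. The choice $h'=2h$, $\omega^{1+\alpha(s+d/2)}=n^{-1/2}$ gives $cn^{-s/(2s+d+2/\alpha)}$.\qed

\subsection{Proof of Corollary~\ref{cor}}
Both distribution functions are at most $1-e^{-\bar B}$. On $[0,1-e^{-\bar B}]$, the derivative of $F\mapsto-\log(1-F)$ lies between $1$ and $e^{\bar B}$. The upper bound thus follows from Theorem~\ref{thm:upper}. By \eqref{tele}, the functionals $U$ and $D$ used in the lower bounds vanish on constant paths. Each pair of mechanisms therefore has the same $F_{T^\circ}$, and the same two-point arguments apply.\qed

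\subsection{Lemmas}
\begin{Lem}\label{lem:series}
Under Assumption I1, for each $t\le1$, each of $F_{Y|X}(t|x)$ and $F^\delta_{Y|X}(t|x)$ has the form $\langle\Phi,\Xi(x)\rangle$, where $\Phi$ does not depend on $x$ and $\|\Phi\|\le\sqrt2$.
\end{Lem}
\begin{proof}
Run the two mechanisms together, adding one absorbing state for an exit and one for censoring. At covariate value $y$, the generator has the form
\[
\mathcal A_{t,y}f(z)=\sum_{i=1}^4\int q_i(t,y,z,z')\{f(z')-f(z)\}\Pi_i(t,z,\mathrm dz'),\qquad\|q_i(t,\cdot,z,z')\|_\HH\le B,
\]
with Markov kernels $\Pi_i$. Let $\bar\nu$ be the initial law, and let $f$ be the indicator of the relevant set of absorbing states. The generator is bounded, so iterating the forward equation gives
\[
\E f(\text{state at }t)=\sum_{k\ge0}\int_{\Delta_k}f_{k,v}(x_{v_1},\dots,x_{v_k})\dd v,
\]
where $f_{k,v}(y_1,\dots,y_k)=\ind{v_k\le t}\,\bar\nu\mathcal A_{v_1,y_1}\cdots\mathcal A_{v_k,y_k}f$ and $v_0=0$.

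If $g$ takes values in a separable Hilbert space $E$, then $y\mapsto\mathcal A_{t,y}g(z)$ has norm at most $8B\sup_z\|g(z)\|$ in $\HH\otimes E$. By induction, $\|f_{k,v}\|_{\HH^{\otimes k}}\le(8B)^k$. Let $\Phi$ have components $(k!/\zeta^k)^{1/2}f_{k,v}$. Then $\|\Phi\|^2\le\sum_k(64B^2/\zeta)^k\le2$.
\end{proof}

\begin{Lem}\label{lem:oracle}
Under Assumptions D and SP1, for every fixed path $x$ and every $w$ with $\|w\|_a<\infty$,
\[
\E\rho_n(x)^2\le\Big\|\Xi(x)-\int\Xi\,w\dd\mu\Big\|^2+M\|w\|_a^2/n .
\]
\end{Lem}
\begin{proof}
By SP1, the measure $w\mu$ has a density $W$ with respect to $P_X$, and $\E W(X)^2\le\|w\|_a^2$. Insert $b_i=W(X_i)/n$ in \eqref{rho}. The sum $\sum_ib_i\Xi(X_i)$ has mean $\int\Xi\,w\dd\mu$. Since $\|\Xi\|$ is constant, its variance is at most $M\,\E W(X)^2/n$. Finally, $\E|b|^2=\E W(X)^2/n$.
\end{proof}

\begin{Lem}\label{lem:marg}
Let $v\in\Delta_k$, $v_0=0$, and $f\in\HH^{\otimes k}$. For $I=\{i_1<\dots<i_j\}\subset\{1,\dots,k\}$, define
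\[
f_I(y_0,\dots,y_j)=f(y_{p(1)},\dots,y_{p(k)}),\qquad p(i)=\#\{i'\in I:i'\le i\}.
\]
\begin{itemize}
\item[(i)] Let $\varphi_0\in L^2(J)$, and let $\varphi_1,\dots,\varphi_j:[0,1]\to L^2(J)$ be absolutely continuous with $\int_J\dot\varphi_p(u,y)\dd y=0$. For $w=\varphi_0(y_0)\prod_p\dot\varphi_p(u_p,y_p)$,
\[
\int f(x'_{v_1},\dots,x'_{v_k})w(x')\mu_j(\mathrm dx')=\sum_{|I|=j}\Big\langle f_I,\ \varphi_0\otimes\bigotimes_{p=1}^j\{\varphi_p(v_{i_p})-\varphi_p(v_{i_p-1})\}\Big\rangle,
\]
where the brackets denote integration over $J^{j+1}$.
\item[(ii)] For every path $x$,
\[
f(x_{v_1},\dots,x_{v_k})=\sum_I\Big\langle f_I,\ [x_0]\otimes\bigotimes_{i\in I}\big([x_{v_i}]-[x_{v_{i-1}}]\big)\Big\rangle .
\]
\item[(iii)] $\|f_I\|_{\HH^{\otimes(j+1)}}\le M^{k+1}\|f\|_{\HH^{\otimes k}}$.
\end{itemize}
\end{Lem}
\begin{proof}
(\emph{i}) Fix $u\in\Delta_j$ and put $u_{j+1}=1$. Suppose that, for some $p\ge1$, the interval $[u_p,u_{p+1})$ contains no $v_i$. Then $f(x'_{v_1},\dots,x'_{v_k})$ does not involve $y_p$, and the integral over $y_p$ vanishes. The remaining $u$ form the disjoint union, over $|I|=j$, of the rectangles $\prod_p(v_{i_p-1},v_{i_p}]$. On such a rectangle, $f(x'_{v_1},\dots,x'_{v_k})=f_I(y)$. Now integrate over each $u_p$.

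(\emph{ii}) Start from $[x_0]$, apply the signed kernels \eqref{chain} between the successive times $v_0,\dots,v_k$, and integrate $f$. By induction the resulting measure is the unit mass at $(x_0,x_{v_1},\dots,x_{v_k})$, which gives the left side. Alternatively, at each step $i$ choose either $[y]$ or $[x_{v_i}]-[x_{v_{i-1}}]$, and let $I$ record the steps at which the latter is chosen. This gives the right side.

(\emph{iii}) The function $f_I$ arises from $f$ by identifying two adjacent arguments at most $k$ times, and possibly tensoring with the constant $1\in\HH$. It therefore suffices to show that $g\mapsto(y\mapsto g(y,y))$ is bounded from $\HH\otimes\HH$ to $\HH$. By minimal-norm extension we may work on $\mathbb R^d$. There the Fourier transform of the diagonal is $(2\pi)^{-d}\int\hat g(\xi',\xi-\xi')\dd\xi'$. The claim follows from the Cauchy-Schwarz inequality and
\[
\int\langle\xi'\rangle^{-2r}\langle\xi-\xi'\rangle^{-2r}\dd\xi'\le M\langle\xi\rangle^{-2r}.
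\]
This bound holds because $2r>d$ and $\max\{\langle\xi'\rangle,\langle\xi-\xi'\rangle\}\ge\langle\xi\rangle/2$.
\end{proof}

The next lemma is a standard Littlewood-Paley estimate.

\begin{Lem}\label{lem:bessel}
Let $\varphi$ be smooth with compact support, and let $\sigma\in\mathbb R$. Suppose that $\hat\varphi(\xi)=O(|\xi|^\tau)$ near zero for some $\tau\ge0$ with $\tau+\sigma>0$. Then for all $z\in\ell^2$,
\[
\Big\|\sum_{l\ge0}z_l2^{l(d/2-\sigma)}\varphi(2^l\cdot)\Big\|_{H^\sigma(\mathbb R^d)}\le M|z|.
\]
\end{Lem}
\begin{proof}
Put $\omega_l=2^{-l}\langle\xi\rangle$ and $m_l(\xi)=\omega_l^\sigma|\hat\varphi(2^{-l}\xi)|$. Then $m_l\le M\min\{\omega_l^{\tau+\sigma},\omega_l^{-d-1}\}$. Hence $\sum_lm_l\le M$ and $\int m_l\le M2^{ld}$. By the Cauchy-Schwarz inequality, the squared norm is at most
\[
M\int\Big(\sum_l|z_l|2^{-ld/2}m_l\Big)^2\le M\sum_lz_l^22^{-ld}\int m_l\le M|z|^2.\qedhere
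\]
\end{proof}

\begin{Lem}\label{lem:two}
Let Assumptions D, I and SP3 hold, and let $0<t_0<t_1<1$. Suppose that $G(t,y)$ is Lipschitz in $t$ and vanishes for $t\notin(t_0,t_1)$. Put $g=\partial_tG$ and $U(x)=\int_0^1g(t,x_t)\dd t$. There are constants $\epsilon_0,c>0$, free of $G$, such that the conditions
\[
\sup_t\|g(t,\cdot)\|_\HH\le\epsilon_0\quad\text{and}\quad\|G\|_{L^2([0,1]\times J)}\le\epsilon_0n^{-1/2}
\]
imply $\mathfrak R_n(\mathcal M_2;x^*)\ge c|U(x^*)|$ for every path $x^*$.
\end{Lem}
\begin{proof}
On a step path with $N$ jumps, integration over each constant piece gives
\begin{equation}\label{tele}
U=\sum_{i=1}^N\{G(u_i,y_{i-1})-G(u_i,y_i)\}.
\end{equation}
By the Cauchy-Schwarz inequality, $\int U^2\dd\mu_N\le4N\|G\|_{L^2}^2/(N-1)!$ for $N\ge1$. Thus $\E U(X)^2\le M\|G\|_{L^2}^2$ by SP3.

Let $2\lambda_0\|1\|_\HH\le B$, and let the types $z=\pm1$ be equally likely. Define two mechanisms by
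\[
\lambda_\pm(t,y,z)=\begin{cases}\lambda_0\pm zg(t,y),&t\le t_1,\\ \lambda_0(1+z/2),&t>t_1.\end{cases}
\]
Both lie in $\mathcal M_2$ for small $\epsilon_0$. By symmetry, the two laws of $T$ given $x$ agree on $[0,t_1]$. The probability of being of type $z$ and surviving to $t_1$ is $\frac12e^{-\lambda_0t_1\mp zU(x)}$. On $\{T>t_1\}$, the likelihood ratio therefore lies between $e^{-2|U(x)|}$ and $e^{2|U(x)|}$. As $U$ is bounded, the squared Hellinger distance is at most $M\,\E U(X)^2$, which is at most $1/(4n)$ for small $\epsilon_0$.

The two survival probabilities at time $1$ under $x^*$ are $e^{-\lambda_0}\cosh\{\lambda_0(1-t_1)/2\pm U(x^*)\}$. They differ by
\[
2e^{-\lambda_0}\sinh\{\lambda_0(1-t_1)/2\}\,|\sinh U(x^*)|\ge c|U(x^*)|,
\]
and the two-point bound applies.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Bally, V. and A. Kohatsu-Higa (2015): ``A probabilistic interpretation of the parametrix method,'' \emph{Annals of Applied Probability}, 25, 3095--3138.

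Beran, R. (1981): ``Nonparametric regression with randomly censored survival data,'' Technical report, University of California, Berkeley.

Botosaru, I. (2013): ``A duration model with dynamic unobserved heterogeneity,'' Working paper.

Brinch, C. N. (2007): ``Nonparametric identification of the mixed hazards model with time-varying covariates,'' \emph{Econometric Theory}, 23, 349--354.

Chernozhukov, V., I. Fern\'andez-Val and B. Melly (2013): ``Inference on counterfactual distributions,'' \emph{Econometrica}, 81, 2205--2268.

de Figueiredo, R. J. P. and T. A. W. Dwyer (1980): ``A best approximation framework and implementation for simulation of large-scale nonlinear systems,'' \emph{IEEE Transactions on Circuits and Systems}, 27, 1005--1014.

Donoho, D. L. (1994): ``Statistical estimation and optimal recovery,'' \emph{Annals of Statistics}, 22, 238--270.

Hausman, J. A. and T. Woutersen (2014): ``Estimating a semi-parametric duration model without specifying heterogeneity,'' \emph{Journal of Econometrics}, 178, 114--131.

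Heckman, J. J. and C. R. Taber (1994): ``Econometric mixture models and more general models for unobservables in duration analysis,'' \emph{Statistical Methods in Medical Research}, 3, 279--299.

Hopenhayn, H. A. and J. P. Nicolini (1997): ``Optimal unemployment insurance,'' \emph{Journal of Political Economy}, 105, 412--438.

Hu, Y. and S. Wager (2023): ``Off-policy evaluation in partially observed Markov decision processes under sequential ignorability,'' \emph{Annals of Statistics}, 51, 1561--1585.

Kir\'aly, F. J. and H. Oberhauser (2019): ``Kernels for sequentially ordered data,'' \emph{Journal of Machine Learning Research}, 20(31), 1--45.

Lin, Y. (2000): ``Tensor product space ANOVA models,'' \emph{Annals of Statistics}, 28, 734--755.

McKeague, I. W. and K. J. Utikal (1990): ``Inference for a nonlinear counting process regression model,'' \emph{Annals of Statistics}, 18, 1172--1187.

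Mou, W., P. Ding, M. J. Wainwright and P. L. Bartlett (2023): ``Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency,'' arXiv:2301.06240.

Rothe, C. (2010): ``Nonparametric estimation of distributional policy effects,'' \emph{Journal of Econometrics}, 155, 56--70.

Rytgaard, H. C., T. A. Gerds and M. J. van der Laan (2022): ``Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes,'' \emph{Annals of Statistics}, 50, 2469--2491.

Shavell, S. and L. Weiss (1979): ``The optimal payment of unemployment insurance benefits over time,'' \emph{Journal of Political Economy}, 87, 1347--1362.

Smolyak, S. A. (1963): ``Quadrature and interpolation formulas for tensor products of certain classes of functions,'' \emph{Soviet Mathematics Doklady}, 4, 240--243.

Su, J.-H. (2019): ``Counterfactual inference in duration models with random censoring,'' arXiv:1902.08502.

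Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.

Westling, T., A. Luedtke, P. B. Gilbert and M. Carone (2024): ``Inference for treatment-specific survival curves using machine learning,'' \emph{Journal of the American Statistical Association}, 119, 1541--1553.
\par\endgroup
\end{document}
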